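# Averaged nonlinear projections and the sharp oracle complexity of convex minimization over the spectrahedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropic mirror descent minimizes a convex function, 1-Lipschitz in the trace norm, over the positive semidefinite $n\times n$ matrices of unit trace to accuracy $\varepsilon$ with $\lceil 2\varepsilon^{-2}\ln n\rceil$ subgradients. We show that the optimal number for deterministic methods is $(2+o(1))\,\varepsilon^{-2}\ln(n\varepsilon)$ whenever $\varepsilon\to0$ and $n\varepsilon\to\infty$. The same formula holds for randomized methods if, in addition, $n\varepsilon$ grows faster than every power of $\ln n$. The upper bound is attained by a method that averages nonlinear projections. Its efficiency estimate charges a quadratic part of the mirror map through a Gaussian width instead of a diameter. The lower bounds are built from noncommuting subgradients. Only oracle calls are counted.

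*Keywords:* Nonsmooth convex minimization; Mirror descent; Nonlinear projections; Matrix entropy; Semidefinite constraints; Oracle complexity

## 1. Introduction

Let $S_n$ be the space of real symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}AB$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms. This paper concerns the problem

$$\text{(P)}\qquad \text{minimize } f(Z)\quad\text{s.t.}\quad Z\in\Omega_n:=\{Z\in S_n:\ Z\succeq0,\ \operatorname{tr}Z=1\}$$

in the following setting.

**Assumption A.**

(a) The function $f:S_n\to\mathbb R$ is convex, and $|f(Y)-f(Z)|\le\|Y-Z\|_1$ for all $Y,Z$.

(b) The function is accessed only through an oracle, which returns $f(Z)$ and one subgradient $f'(Z)$ at a query point $Z$.

Let $N(n,\varepsilon)$ be the least $k$ such that some deterministic method, for every such function and oracle, makes at most $k$ calls and outputs $Z\in\Omega_n$ with $f(Z)-\min_{\Omega_n}f\le\varepsilon$. Define $N_r(n,\varepsilon)\le N(n,\varepsilon)$ in the same way for randomized methods that succeed with probability at least $1/2$. Computation between calls is free.

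The usual method for (P) is the mirror descent algorithm of Nemirovski and Yudin [17]. Beck and Teboulle [2] interpreted it as a nonlinear projection method, obtained the estimate $\sqrt{2\ln n/k}$ with the entropy on the unit simplex, and proposed (P) as an extension. With the matrix entropy (see [12]) and a stepsize tuned to the horizon, their analysis gives

$$N(n,\varepsilon)\le\lceil 2\varepsilon^{-2}\ln n\rceil. \tag{1.1}$$

Changing the mirror map in that analysis cannot improve the leading term. Indeed, the analysis also bounds online regret, for which the constant is asymptotically sharp [7, Chapter 3]. We ask how much of the entropy range $\ln n$ an optimal method for (P) has to pay for. The answer is

$$N(n,\varepsilon)=(2+o(1))\,\frac{\ln(n\varepsilon)}{\varepsilon^2}\qquad\text{as }\varepsilon\to0,\ n\varepsilon\to\infty. \tag{1.2}$$

The same holds for $N_r$ if also $\ln(n\varepsilon)/\ln\ln n\to\infty$. For example, at accuracy $n^{-1/2}$ the optimal number of calls is asymptotically half of (1.1), with or without randomization.

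Formula (1.2) has a simple interpretation. A point of $\Omega_n$ has at most $1/\varepsilon$ eigenvalues above $\varepsilon$. The corresponding block has at most $\varepsilon^{-2}$ entries, few enough to be handled by cutting planes. The entropy is needed only for eigenvalues between $1/n$ and $\varepsilon$. The difficulty is that this block is unknown and rotates during the run.

Standard lower bounds for matrix problems come from vector problems [4,17] by restriction to diagonal matrices. As Guzmán and Nemirovski point out [11, Section 4.3], the resulting large-scale bounds apply only up to $O(n)$ calls, although the dimension is of order $n^2$. On the algorithmic side, methods that retain all cuts have recently been shown to outperform mirror descent when the feasible set is small relative to the Lipschitz norm [6,13,14]. Those results are sharp up to logarithmic factors, whereas our question is about the logarithm itself. The transition from subgradient to cutting-plane rates on Euclidean balls is determined up to constants in [18]. Finally, a logarithm of the form $\ln(n^2/k)$ occurs in the work of Dadush, Jiang and Reis on matrix discrepancy [8], where mirror descent is started from the best of exponentially many points. We know of no earlier determination of the leading term in (1.2).

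Section 2 introduces the averaged projection algorithm, and Section 3 derives its efficiency estimate for an arbitrary norm. Section 4 applies it to (P). Sections 5 and 6 give the lower bounds for deterministic and randomized methods, and the last section lists some open questions. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute.

## 2. The averaged projection algorithm (APA)

Let $X$ be a nonempty compact convex subset of a finite-dimensional Euclidean space $E$. Fix a norm $\|\cdot\|$ on $E$, and let $f$ be convex with $\|f'(x)\|_*\le1$ on $X$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$. The algorithm uses the following objects:

- A continuous convex function $h:X\to\mathbb R$ and a linear map $T:E\to\mathbb R^m$ such that $\psi(x):=h(x)+\frac12|Tx|^2$ is $\sigma$-strongly convex on $X$ with respect to $\|\cdot\|$.
- An accuracy $\varepsilon>0$ and a parameter $0<s\le1/40$. We put $\beta:=s^2/(\sigma\varepsilon^2)$.

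For a nonempty compact convex set $K\subseteq X$ and $z\in\mathbb R^m$, let

$$\varphi_K(z):=\min_{x\in K}\Big\{h(x)+\tfrac12|Tx-z|^2\Big\},$$

and let $x_K(z)$ be the unique minimizer. It also minimizes $\psi(x)-\langle T^*z,x\rangle$ over $K$, so it is the nonlinear projection of the dual point $T^*z$ in the sense of [2]. Define

$$W(K):=\Big(\frac{\beta}{2\pi}\Big)^{m/2}\int e^{-\beta\varphi_K(z)}dz,\qquad
\bar x(K):=\frac{\int x_K(z)e^{-\beta\varphi_K(z)}dz}{\int e^{-\beta\varphi_K(z)}dz}\in K,$$

with $\varphi_\emptyset:=+\infty$ and $W(\emptyset):=0$.

**APA.** Set $K_1=X$. While $K_t\ne\emptyset$, call the oracle at $x^t=\bar x(K_t)$ and put

$$K_{t+1}=\{x\in K_t:\ \langle f'(x^t),x-x^t\rangle\le-\varepsilon\}. \tag{2.1}$$

Return the query point with the smallest value of $f$.

If a point $x$ is removed at step $t$, then

$$f(x^t)-f(x)\le\langle f'(x^t),x^t-x\rangle<\varepsilon. \tag{2.2}$$

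Hence the output is $\varepsilon$-optimal whenever the algorithm stops.

**Example 1.** If $T=0$, then $x^t$ minimizes $\psi$ subject to all previous cuts, which is a Bregman projection method. If $h=0$ and $T$ is the identity, then $W$ is a rescaled Wills functional [22], and $x^t$ is an average of Euclidean projections.

The cuts (2.1) are used with Steiner points in [13]; see also [14]. Another interpolation between mirror descent and the center of gravity, through weighted centroids, appears in [5].

## 3. Convergence analysis

We use $W$ as a potential. Put

$$\gamma:=\max_Xh-\min_Xh,\qquad w:=\mathbb E\max_{x\in X}\langle\xi,Tx\rangle,$$

where $\xi$ is a standard Gaussian vector in $\mathbb R^m$. We recall two known facts.

**Proposition 3.1.** (a) (Prékopa [20]) *Integrating a log-concave function over some of its variables gives a log-concave function.*

(b) (McMullen [15], Vitale [22]) *For every nonempty compact $U\subset\mathbb R^m$,*

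$$\mathbb E\exp\max_{u\in U}\big\{\langle\xi,u\rangle-\tfrac12|u|^2\big\}\le\exp\Big(\mathbb E\max_{u\in U}\langle\xi,u\rangle\Big).$$

The next lemma plays the role of Grünbaum's inequality [10] for the center of gravity.

**Lemma 3.1.** *Let $\|g\|_*\le1$ and $K'=\{x\in K:\langle g,x-\bar x(K)\rangle\le-\varepsilon\}$. Then*

$$W(K')\le e^{-s^2(1-s)/2}\,W(K).$$

**Proof.** Put $v(x):=\sqrt{\beta\sigma}\,\langle g,x-\bar x(K)\rangle$, so that $K'=K\cap\{v\le-s\}$. Draw $z$ with density proportional to $e^{-\beta\varphi_K}$, and let $V:=v(x_K(z))$. Then $V$ is bounded and $\mathbb EV=0$. For $x\in K$, strong convexity gives

$$\beta\big(h(x)+\tfrac12|Tx-z|^2\big)\ge\beta\varphi_K(z)+\tfrac12(v(x)-V)^2. \tag{3.1}$$

With $\phi(u):=1-e^{-u_+^2/2}$ and $\delta:=\mathbb E\phi(s+V)$, it follows that $W(K')\le(1-\delta)W(K)$. It suffices to prove $\delta\ge s^2(1-s)/2$, and for this we may assume $\delta\le s^2/2$.

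We first bound the upper tail of $V$. Let $\omega(t):=W(K\cap\{v\ge t\})/W(K)$. Since $h$ is convex, $\varphi_{K\cap\{v\ge t\}}(z)$ is jointly convex in $(z,t)$. Thus $\omega$ is log-concave by Proposition 3.1(a). The constraint $v\ge t$ does not change the minimum when $V\ge t$. Together with (3.1), this gives

$$\bar F(t):=\mathbb P(V\ge t)\le\omega(t)\le\mathbb E e^{-(t-V)_+^2/2}.$$

Since $\mathbb P(\bar F(V)\le u)\le u$ for $u\in[0,1]$, Jensen's inequality yields

$$\ln\omega(0)\ge\mathbb E\ln\omega(V)\ge\mathbb E\ln\bar F(V)\ge-1.$$

On the other hand, $\phi(1)>0.39$, so

$$\omega(4)\le\mathbb P(V\ge1)+e^{-9/2}\le\delta/\phi(1)+e^{-9/2}<e^{-4}.$$

By log-concavity, $\bar F(t)\le e^{-1-3t/4}$ for $t\ge4$. Integrating this bound and using $s\le1/40$, we get

$$\mathbb E\big(V-\tfrac1{3s}\big)_+\le\tfrac12e^{-1/(4s)}\le\tfrac14s^2. \tag{3.2}$$

Next, for every real $u$,

$$\phi(s+u)\ge\phi(s)+\phi'(s)\min\{u,\tfrac1{3s}\}.$$

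For $s+u\le1$ this follows from the convexity of $\phi$ on $(-\infty,1]$. For $s+u>1$ the left side exceeds $0.39$, while the right side is at most $s^2/2+1/3$, because $0\le\phi'(s)\le s$. Substitute $u=V$ and take expectations. By (3.2),

$$\delta\ge\phi(s)-\frac{s^3}4\ge\frac{s^2}2-\frac{s^4}8-\frac{s^3}4\ge\frac{s^2(1-s)}2.\qquad\square$$

**Theorem 3.1.** *Under the hypotheses of Section 2, APA stops after at most*

$$1+\frac2{1-s}\left(\frac{\gamma}{\sigma\varepsilon^2}+\frac{w}{s\sqrt\sigma\,\varepsilon}\right) \tag{3.3}$$

*oracle calls and returns an $\varepsilon$-optimal point.*

**Proof.** Every nonempty compact convex $K\subseteq X$ satisfies

$$-\beta\max_Xh\le\ln W(K)\le-\beta\min_Xh+\sqrt\beta\,w.$$

For the first inequality, bound $\varphi_K$ using one fixed point of $K$. For the second, replace $h$ by its minimum, substitute $\xi=\sqrt\beta z$, and apply Proposition 3.1(b) to $U=\sqrt\beta\,TX$.

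If the $k$th call is made, then $K_k\ne\emptyset$. Lemma 3.1 gives $(k-1)s^2(1-s)/2\le\beta\gamma+\sqrt\beta w$, which is (3.3). $\square$

The term containing $\gamma$ has the form of the estimate in [2, Theorem 4.2]. Here, however, $\sigma$ is the modulus of the whole of $\psi$, while $\gamma$ is the range of $h$ alone.

## 4. Application: minimization over the spectrahedron

We take for $h$ an entropy that is flattened at large eigenvalues, and use $T$ to restore the lost curvature. Fix $0<\eta\le1/40$ and $\tau\ge1/n$, and put

$$\bar\tau:=n\tau^2\ge\tau,\qquad\theta:=e^{-2}\eta\tau,\qquad\Lambda:=e^{2/\eta},\qquad\Delta:=\frac{\eta^3}{324\Lambda^2}.$$

Define $h(Z):=\operatorname{tr}\chi(Z)$, where $\chi(0)=0$ and

$$\chi'(u)=\ln(nu)-(1-\eta)\ln(1+u/\tau)-\eta\ln(1+u/\bar\tau).$$

Then

$$u\chi''(u)=(1-\eta)\frac\tau{\tau+u}+\eta\frac{\bar\tau}{\bar\tau+u}. \tag{4.1}$$

In particular, $h$ is convex, and $u\chi''(u)\ge1-\eta$ for $0<u\le e^2\theta$. As usual,

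$$B_h(Z,Y):=h(Z)-h(Y)-\langle\nabla h(Y),Z-Y\rangle.$$

We shall use the standard formula [3, Chapter V]

$$\frac{d^2}{dt^2}\Big|_{t=0}\operatorname{tr}\zeta(Z+tD)=\sum_{i,j}\frac{\zeta'(\lambda_i)-\zeta'(\lambda_j)}{\lambda_i-\lambda_j}D_{ij}^2. \tag{4.2}$$

Here $\zeta$ is smooth on $(0,\infty)$, the matrix $Z\succ0$ has eigenvalues $\lambda_i$, and $D\in S_n$ is written in an eigenbasis of $Z$. When $\lambda_i=\lambda_j$, the quotient means $\zeta''(\lambda_i)$.

Given a positive definite $Y\in\Omega_n$, let $P$ be its spectral projector for the eigenvalues above $\theta/2$. Define

$$T_YD:=\big(\bar\tau^{-1/2}D,\ 3\eta^{-1}\theta^{-1/2}PDP\big)\in S_n\times S_n,\qquad\psi_Y:=h+\tfrac12|T_Y\cdot|^2,$$

where both factors carry the Frobenius norm.

**Proposition 4.1.** *The following statements hold.*

(a) *On $\Omega_n$ one has $-2<h\le(1+\eta)\ln(n\tau)$.*

(b) $\mathbb E\max_{Z\in\Omega_n}\langle\xi,T_YZ\rangle\le9/(\eta\theta)$.

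(c) *If $Z\in\Omega_n$ is positive definite and $B_h(Z,Y)\le\Delta$, then*

$$\nabla^2\psi_Y(Z)[D,D]\ge(1+3\eta)^{-2}\|D\|_1^2\qquad\text{for all }D\in S_n.$$

**Proof.** (a) We have $\chi'\le(1-\eta)\ln(n\tau)+\eta\ln(n\bar\tau)=(1+\eta)\ln(n\tau)$, which gives the upper bound. On $(0,1/n]$ we have $\chi'(u)\ge\ln(nu)-\ln2$. By convexity, $h\ge n\chi(1/n)\ge-1-\ln2$.

(b) A standard Gaussian element of $S_p$ has expected operator norm at most $2\sqrt p$. Since $\operatorname{rank}P\le2/\theta$, the expectation is at most $2/\tau+6\sqrt2/(\eta\theta)\le9/(\eta\theta)$.

(c) Let $Q$ be the spectral projector of $Z$ for the eigenvalues above $\theta$, and write $P^\perp=I-P$.

*Step 1: the large eigenvalues of $Z$ are nearly supported on the range of $P$.* Let $(\lambda_i,z_i)$ and $(\nu_j,y_j)$ be orthonormal eigensystems of $Z$ and $Y$. Expanding the traces gives Klein's formula

$$B_h(Z,Y)=\sum_{i,j}\langle z_i,y_j\rangle^2\int_{\nu_j}^{\lambda_i}(\lambda_i-u)\chi''(u)\,du.$$

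Each integral is nonnegative. If $\lambda_i>\theta$ and $\nu_j\le\theta/2$, it is at least

$$\int_{\theta/2}^\theta\lambda_i\Big(1-\frac u\theta\Big)\frac{1-\eta}\theta\,du\ge\frac{\lambda_i}9.$$

Therefore

$$\rho:=\|P^\perp QZ^{1/2}\|_2\le3\sqrt\Delta. \tag{4.3}$$

From $Z\preceq QZQ+\theta I$ and $\theta Q\preceq QZQ$ we also get

$$\|QP^\perp Z^{1/2}\|_2^2\le\rho^2+\theta\operatorname{tr}(P^\perp QP^\perp)\le2\rho^2. \tag{4.4}$$

*Step 2: the entries at which curvature is lost.* Let $\zeta(u):=\chi(u)+u^2/(2\bar\tau)$, and write the form (4.2) as $\sum a_{ij}D_{ij}^2$. Thus

$$q:=\nabla^2\psi_Y(Z)[D,D]=\sum_{i,j}a_{ij}D_{ij}^2+\frac9{\eta^2\theta}\|PDP\|_2^2.$$

By (4.1), $u\zeta''(u)\ge\eta$ everywhere, and $u\zeta''(u)\ge1-\eta$ for $u\le e^2\theta$. For $u>v>0$, the difference $\zeta'(u)-\zeta'(v)$ is therefore at least $\eta\ln(u/v)$. It is at least $(1-\eta)\min\{\ln(u/v),2\}$ if either $v\le\theta$ or $u/v\ge\Lambda$. Now

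$$\min\{\ln(u/v),2\}\ge\frac{2(u-v)}{u+v},$$

by the scalar inequality used in [2, Proposition 5.1]. Consequently,

$$a_{ij}\ge\frac{2\eta}{\lambda_i+\lambda_j}\quad\text{for all }i,j, \tag{4.5}$$

and

$$a_{ij}\ge\frac{2(1-\eta)}{\lambda_i+\lambda_j}\quad\text{if }\min\{\lambda_i,\lambda_j\}\le\theta\ \text{ or }\ \frac{\max\{\lambda_i,\lambda_j\}}{\min\{\lambda_i,\lambda_j\}}\ge\Lambda. \tag{4.6}$$

*Step 3: splitting a dual matrix.* Choose $G\in S_n$ with $\|G\|_\infty\le1$ and $\langle G,D\rangle=\|D\|_1$. For $l\ge0$, let $Q_l$ be the spectral projector of $Z$ for $(\theta\Lambda^l,\theta\Lambda^{l+1}]$. Put

$$H:=\sum_{|l-l'|\le1}Q_lGQ_{l'},\qquad R:=H-PHP=P^\perp H+PHP^\perp.$$

The matrix $H=QHQ$ is a sum of three block diagonals, and the operator norm of a block diagonal is the largest norm of its blocks. Hence

$$\|H\|_\infty\le3,\qquad\|Z^{-1/2}HZ^{1/2}\|_\infty\le3\Lambda,\qquad\|H\|_2\le3\theta^{-1/2},$$

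where the last bound uses $\operatorname{rank}Q\le1/\theta$. We can write

$$RZ^{1/2}=(P^\perp QZ^{1/2})(Z^{-1/2}HZ^{1/2})+PH(QP^\perp Z^{1/2}).$$

By (4.3) and (4.4), $\|RZ^{1/2}\|_2\le(3\Lambda+3\sqrt2)\rho\le18\Lambda\sqrt\Delta=\eta^{3/2}$.

Every symmetric $M$ satisfies $\sum M_{ij}^2(\lambda_i+\lambda_j)/2=\|MZ^{1/2}\|_2^2$, and for $M=G$ this is at most $1$. The matrix $G-H$ retains only entries of $G$ at which (4.6) applies. The Cauchy–Schwarz inequality, with (4.6) and (4.5) in the first two cases, gives

$$\langle G-H,D\rangle\le\sqrt{q/(1-\eta)}\le(1+\eta)\sqrt q,$$

$$\langle R,D\rangle\le\eta^{3/2}\sqrt{q/\eta}=\eta\sqrt q,$$

$$\langle PHP,D\rangle\le3\theta^{-1/2}\|PDP\|_2\le\eta\sqrt q.$$

Adding these inequalities yields $\|D\|_1\le(1+3\eta)\sqrt q$. $\square$

Since (c) is local, we apply APA to successive thin layers of $h$. To keep all matrices positive definite, we work on

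$$X:=(1-\eta\varepsilon/2)\,\Omega_n+(\eta\varepsilon/2)\,I/n.$$

Every point of $\Omega_n$ is within trace distance $\eta\varepsilon$ of $X$.

**The entropic averaged projection algorithm (EAPA).** Let $J:=\lceil(2+(1+\eta)\ln(n\tau))/\Delta\rceil$. For $j=1,\dots,J$:

1. Let $X_j$ consist of the points of $X$ that satisfy $h\le-2+j\Delta$ and all cuts made so far. If $X_j$ is empty, pass to the next $j$.
2. Let $Y_j$ minimize $h$ on $X_j$. Run APA on $X_j$ with $T=T_{Y_j}$, $\sigma=(1+3\eta)^{-2}$, $s=\eta$ and accuracy $(1-\eta)\varepsilon$.

Return the best of all query points.

**Theorem 4.1.** *Let $0<\varepsilon\le1$ and $L:=\ln(n\varepsilon)\ge2$. Then*

$$N(n,\varepsilon)\le\frac2{\varepsilon^2}\big(L+C\sqrt L\big).$$

**Proof.** Choose $\eta:=1/(40\sqrt L)$ and $\tau:=e^2\varepsilon/(\eta^4\Delta)$. Then $\tau\ge\varepsilon\ge1/n$, $\theta=\varepsilon/(\eta^3\Delta)$, and $\ln(n\tau)=L+O(\sqrt L)$. If $\tau\ge1$, the claim follows from (1.1). Otherwise $\varepsilon\le\eta\Delta$, and we use EAPA.

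At the start of phase $j$, no point with $h\le-2+(j-1)\Delta$ survives. Thus $h$ varies by at most $\Delta$ on $X_j$. The optimality condition for $Y_j$ gives

$$B_h(Z,Y_j)\le h(Z)-h(Y_j)\le\Delta\qquad\text{for all }Z\in X_j.$$

By Proposition 4.1(c), $\psi_{Y_j}$ is $\sigma$-strongly convex on the convex set $X_j$. By Theorem 3.1 and Proposition 4.1(b), the phase removes all of $X_j$ within

$$1+(2+O(\eta))\Big(\frac\Delta{\varepsilon^2}+\frac9{\eta^2\theta\varepsilon}\Big)=(2+O(\eta))\frac\Delta{\varepsilon^2}$$

calls. After phase $J$, all of $X$ has been removed, by Proposition 4.1(a). By (2.2), the output is $(1-\eta)\varepsilon$-optimal on $X$, and hence $\varepsilon$-optimal on $\Omega_n$. The total number of calls is as claimed, since $J\Delta=L+O(\sqrt L)$. $\square$

## 5. Lower bounds for deterministic methods

We construct a hard objective together with a point where its value is low. This point starts at $I/n$ and is perturbed once for each query. The construction continues until a substantial part of its trace lies in large eigenvalues.

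Fix an integer $d\ge1$, a threshold $\tau\ge1/n$ and an exponent $0<\alpha\le1$. These are independent of the parameters in Section 4. For a positive definite $Z\in\Omega_n$, let $\mu(Z)$ be the sum of its eigenvalues above $\tau$. Then

$$\mu(Z)\le\Phi(Z):=\tau^{-\alpha}\operatorname{tr}Z^{1+\alpha}.$$

Fix an eigenbasis of $Z$. List the eigenvalues not exceeding $\tau$ in nonincreasing order, divide them into consecutive groups of $d$, and discard a final incomplete group. Let $\mathcal A(Z)\subseteq S_n$ be the space of matrices that are block diagonal with respect to the complete groups and vanish on all other basis vectors.

Let $\widetilde Z\in\mathcal A(Z)$ be the matrix whose block on each group is the identity times the least eigenvalue of that group. It commutes with $Z$ and with every element of $\mathcal A(Z)$.

**Lemma 5.1.** (a) *One has $0\preceq\widetilde Z\preceq Z$, $\|\widetilde Z\|_2^2\le\tau$ and $\operatorname{tr}\widetilde Z\ge1-\mu(Z)-d\tau$.*

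(b) *Let $M\in\mathcal A(Z)$ satisfy $\|M\|_\infty\le r<1$ and $\operatorname{tr}\widetilde ZM=0$. Then $Z^+:=Z+\widetilde ZM$ is a positive definite element of $\Omega_n$, with $\mu(Z^+)\ge\mu(Z)$ and $\|Z^+\|_\infty\le\max\{\|Z\|_\infty,2\tau\}$. Moreover,*

$$\operatorname{tr}(Z^+)^{1+\alpha}\le\operatorname{tr}Z^{1+\alpha}+(1+\alpha)\operatorname{tr}(Z^\alpha\widetilde ZM)+\frac{\alpha(1+\alpha)}{2(1-r)}\operatorname{tr}(Z^{1+\alpha}M^2). \tag{5.1}$$

**Proof.** (a) The first two claims are immediate. The trace of $\widetilde Z$ on a group is at least the sum of the eigenvalues in the next group, whether complete or not. Thus $\operatorname{tr}\widetilde Z$ falls short of $1-\mu(Z)$ by at most the sum over the first group, which is at most $d\tau$.

(b) The matrix $D:=\widetilde ZM$ is symmetric and traceless, and $-rZ\preceq D\preceq rZ$. It vanishes on the eigenvectors of $Z$ with eigenvalues above $\tau$. These facts give every assertion except (5.1).

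Let $Y=Z+tD$ with $0\le t\le1$. Since $u^{\alpha-1}$ is convex, its average over an interval is at most the average of its endpoint values. Hence (4.2) gives

$$\frac{d^2}{dt^2}\operatorname{tr}Y^{1+\alpha}\le\alpha(1+\alpha)\operatorname{tr}(Y^{\alpha-1}D^2).$$

The function $u^{\alpha-1}$ is operator decreasing [3, Chapter V], and $Y\succeq(1-r)Z$. Therefore

$$\operatorname{tr}(Y^{\alpha-1}D^2)\le\frac{\operatorname{tr}(Z^{\alpha-1}\widetilde Z^2M^2)}{1-r}\le\frac{\operatorname{tr}(Z^{1+\alpha}M^2)}{1-r}.$$

Taylor's formula proves (5.1). $\square$

The next lemma supplies the subgradients. It uses the extreme point argument behind the rank bounds of Barvinok [1] and Pataki [19].

**Lemma 5.2.** *Every subspace of $\mathcal A(Z)$ of codimension at most $m$ contains a matrix $A$ with*

$$\|A\|_\infty\le1,\qquad\operatorname{tr}(\widetilde ZA^2)\ge\operatorname{tr}\widetilde Z-\sqrt{2m\tau/d}.$$

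**Proof.** Let $A$ be an extreme point of the operator-norm unit ball of the subspace. Suppose its $i$th block has $p_i$ eigenvalues in $(-1,1)$. The symmetric block diagonal perturbations supported on the corresponding eigenspaces form a space of dimension $\sum p_i(p_i+1)/2$. By extremality, this space meets the given subspace only at $0$. Hence $\sum p_i^2\le2m$.

Let $\tilde\lambda_i$ be the value of $\widetilde Z$ on the $i$th group. Since $d\sum\tilde\lambda_i^2\le\tau$, we obtain

$$\operatorname{tr}\widetilde Z(I-A^2)\le\sum_i\tilde\lambda_ip_i\le\sqrt{2m\tau/d}.\qquad\square$$

**Theorem 5.1.** *Let $0<\varepsilon\le1$ and $L:=\ln(n\varepsilon)\ge2$. Then*

$$N(n,\varepsilon)\ge\frac2{\varepsilon^2}\big(L-C\sqrt L-C\varepsilon L\big).$$

**Proof.** By enlarging $C$, we may assume that $L$ and $1/\varepsilon$ exceed a large absolute constant. Put

$$\alpha:=L^{-1/2},\qquad d:=\lceil L^2/\varepsilon\rceil,\qquad\tau:=\alpha/d.$$

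Then $L-O(\ln L)\le\ln(n\tau)\le L$. We describe $k\le2L/\varepsilon^2$ steps of a resisting oracle, starting from $Z_0:=I/n$. The number $k$ is specified below.

Suppose the method makes its $t$th query $Y^t$, and that $Z:=Z_{t-1}$ satisfies $\Phi(Z)\le1/2$. Impose on $A\in\mathcal A(Z)$ the $2t+2\le8L/\varepsilon^2$ linear conditions

$$\begin{gathered}
\langle A,Y^i\rangle=0\quad(i\le t),\qquad\langle A_i,\widetilde ZA\rangle=0\quad(i<t),\\
\langle A,Z\rangle=\operatorname{tr}\widetilde ZA=\operatorname{tr}Z^\alpha\widetilde ZA=0.
\end{gathered} \tag{5.2}$$

The loss in Lemma 5.2 is at most $4L^{-7/4}\le\alpha$. So there is a solution $A_t$ with $\|A_t\|_\infty\le1$ and $\operatorname{tr}\widetilde ZA_t^2\ge1-2\alpha-\Phi(Z)$. Set

$$a_t:=\frac{(1+\alpha)\varepsilon}{\operatorname{tr}\widetilde ZA_t^2},\qquad Z_t:=Z+a_t\widetilde ZA_t.$$

Answer the query according to the function $\max_{i\le t}\langle-A_i,\cdot\rangle$, returning the gradient of its first active piece.

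We check how long this can continue. Write $\Phi_t:=\Phi(Z_t)$. We have

$$a_t\le\frac{(1+\alpha)\varepsilon}{(1-4\alpha)(1-\Phi_{t-1})}=O(\varepsilon).$$

The linear term in (5.1) vanishes by (5.2). Hence, for an absolute constant $c\ge1$,

$$\Phi_t\le\Phi_{t-1}\exp\big(\kappa(1+c\Phi_{t-1})\big),\qquad\kappa:=\tfrac12\alpha\varepsilon^2(1+c\alpha+c\varepsilon). \tag{5.3}$$

Let $k$ be the largest integer with $\Phi_0e^{\kappa k}\le1/(2ec)$. Since $\Phi_0=(n\tau)^{-\alpha}$,

$$2\varepsilon^{-2}\big(L-O(\sqrt L+\varepsilon L)\big)\le k\le2\varepsilon^{-2}L.$$

We claim that $\Phi_t\le\Phi_0e^{1+\kappa t}\le1/2$ for all $t\le k$. If this holds for all indices below $t$, then

$$c\kappa\sum_{i<t}\Phi_i\le ec\,\Phi_0e^{\kappa t}\le1,$$

and iterating (5.3) proves it for $t$. Thus all $k$ steps can be carried out.

Let $f:=\max_{t\le k}\langle-A_t,\cdot\rangle$, which satisfies Assumption A. By (5.2), all pieces with index at least $t$ vanish at $Y^t$. Consequently $f(Y^t)\ge0$, and every answer agrees with the oracle for $f$ that selects the first active piece. Also by (5.2),

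$$\langle A_t,Z_k\rangle=\langle A_t,Z_t\rangle=(1+\alpha)\varepsilon\qquad(t\le k),$$

so $f(Z_k)<-\varepsilon$. Regard the output of the method as one more query, and add dummy queries if necessary. It follows that every method making fewer than $k$ calls fails. $\square$

**Corollary 5.1.** *Formula* (1.2) *holds. If $k/\ln n\to\infty$ and $k/n^2\to0$, then the optimal worst-case error of deterministic methods with $k$ calls is*

$$(1+o(1))\sqrt{\frac{\ln(n^2/k)}k}.$$

**Proof.** Theorems 4.1 and 5.1 give (1.2). Fix $u>0$ and let $\varepsilon=u\sqrt{\ln(n^2/k)/k}$. Then $\varepsilon\to0$ and $2\ln(n\varepsilon)\sim\ln(n^2/k)\to\infty$. Hence $N(n,\varepsilon)\sim k/u^2$, which is eventually below $k$ if $u>1$ and above $k$ if $u<1$. $\square$

## 6. Lower bounds for randomized methods

Against a randomized method, the objective must be chosen in advance. We replace the exact orthogonality in (5.2) by the approximate orthogonality of random matrices. Hiding random pieces behind decreasing offsets is a standard device; see [9] and the references there. In our construction, the distribution of each batch of pieces depends on the preceding batches.

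Let $d$ be even, and let $D_0$ be a $d\times d$ diagonal matrix with equally many entries $1$ and $-1$. A *random reflection* in $\mathcal A(Z)$ is a matrix $A$ with independent blocks $UD_0U^{\mathsf T}$, where $U$ is Haar distributed on $SO(d)$. Its law is symmetric, and

$$\|A\|_\infty\le1,\qquad\operatorname{tr}\widetilde ZA=0,\qquad\operatorname{tr}\widetilde ZA^2=\operatorname{tr}\widetilde Z.$$

**Proposition 6.1.** *Let $A,A_1,\dots,A_b$ be independent random reflections in $\mathcal A(Z)$.*

(a) *Every real $n\times n$ matrix $M$ satisfies $\mathbb E\exp(\operatorname{tr}AM)\le\exp(C\|M\|_2^2/d)$.*

(b) *For $u>0$, one has $\mathbb P(\|\sum_tA_t\|_\infty>u)\le2ne^{-u^2/(2b)}$.*

**Proof.** (a) Let $g$ be a centered function on $SO(d)$ that is $l$-Lipschitz in the Frobenius norm. Then $\mathbb Ee^g\le e^{O(l^2/d)}$ [16, Chapter 5]. For each diagonal block $M_i$ of $M$, apply this to $g(U)=\operatorname{tr}(UD_0U^{\mathsf T}M_i)$ with $l=2\|M_i\|_2$, and multiply the bounds.

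(b) By symmetry, we may multiply the summands by independent random signs. Conditionally on the $A_t$, the matrix Rademacher inequality [21, Theorem 4.1] bounds the probability by $2n\exp(-u^2/(2\|\sum A_t^2\|_\infty))$. $\square$

**Theorem 6.1.** *Let $0<\varepsilon\le1$ and $L:=\ln(n\varepsilon)\ge2$. Then*

$$N_r(n,\varepsilon)\ge\frac2{\varepsilon^2}\big(L-C\sqrt{L\ln L}-C\varepsilon L-C\ln\ln n\big).$$

*In particular, $N_r(n,\varepsilon)\sim2L/\varepsilon^2$ if $\varepsilon\to0$ and $L/\ln\ln n\to\infty$.*

**Proof.** Put $\ell:=\ln n\ge L$. We may assume that $L/\ln\ell$ and $1/\varepsilon$ exceed a large absolute constant. Set

$$\alpha:=\sqrt{\frac{\ln L}L},\qquad d:=2\lceil\ell^{17}/\varepsilon\rceil,\qquad\tau:=\frac1{\ell d},\qquad\nu:=\frac{\ell^2}{\sqrt d},$$

$$a:=(1+5/L)\varepsilon,\qquad b:=\lceil\varepsilon^{-2}\ell^{-4}\rceil,\qquad r:=a+1/\ell.$$

Then $a^2b\le1$ and $L-O(\ln\ell)\le\ln(n\tau)\le L$. Let $J$ be the largest integer such that

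$$\frac{(1+\alpha)a^2bJ}{2(1-r)}\le\ln(n\tau)-2\alpha L, \tag{6.1}$$

and put $k:=Jb$. These choices give

$$k\ge2\varepsilon^{-2}\big(L-O(\alpha L+\varepsilon L+\ln\ell)\big), \tag{6.2}$$

$$J\le2\ell^5,\qquad k\le2\ell n^2,\qquad2J\nu\le1/L,\qquad6J\nu\sqrt\tau\le\varepsilon/L. \tag{6.3}$$

By Proposition 6.1(a), a random reflection $A$ and a fixed matrix $M$ satisfy

$$\mathbb P\big(|\operatorname{tr}AM|>\nu\|M\|_2\big)\le e^{-\ell^3}. \tag{6.4}$$

Since $a^2b\le1$, the same bound holds when $A$ is replaced by $a$ times a sum of at most $b$ independent random reflections.

*Step 1: the objective.* Let $I_j:=\{(j-1)b+1,\dots,jb\}$ and $Z_0:=I/n$. At stage $j=1,\dots,J$, draw independent random reflections $A_t$, $t\in I_j$, in $\mathcal A(Z_{j-1})$. Let $M_j:=a\sum_{t\in I_j}A_t$ if this matrix has operator norm at most $r$, and truncate it to $M_j:=0$ otherwise. Put

$$Z_j:=Z_{j-1}+\widetilde Z_{j-1}M_j.$$

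For $t\in I_j$ define

$$f_t(Y):=-\langle A_t,Y\rangle+2\nu(J+1-j)\|Y\|_2,$$

and let $f:=(1+1/L)^{-1}\max_{t\le k}f_t$. By (6.3), $f$ satisfies Assumption A. The oracle uses the gradient of the first active piece, with $0$ as the subgradient of $\|\cdot\|_2$ at the origin.

*Step 2: the optimal value.* If $b=1$, truncation never occurs. Otherwise $a^2b\le8\ell^{-4}$, and Proposition 6.1(b) bounds the probability of any truncation by $2Jne^{-\ell^2/16}$.

Given the earlier stages, $M_j$ has a symmetric law and $\mathbb EM_j^2\preceq a^2bI$. Taking expectations in (5.1) and using (6.1), we get

$$\mathbb E\Phi(Z_J)\le(n\tau)^{-\alpha}\exp\Big(\frac{\alpha(1+\alpha)a^2bJ}{2(1-r)}\Big)\le e^{-2\alpha^2L}=L^{-2}.$$

The sequence $\mu(Z_j)$ is nondecreasing. By Markov's inequality, all its terms are at most $1/L$ with probability at least $1-1/L$. In that event, $\operatorname{tr}\widetilde Z_j\ge1-2/L$ for all $j$. Lemma 5.1 also gives $\|Z_j\|_2^2\le\|Z_j\|_\infty\le2\tau$.

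In the absence of truncation, each $t\in I_j$ satisfies

$$\langle A_t,Z_J\rangle=a\operatorname{tr}\widetilde Z_{j-1}+\langle A_t,Z_{j-1}\rangle+\sum_{i=j}^J\operatorname{tr}\Big(A_t\widetilde Z_{i-1}\,a\!\!\sum_{u\in I_i\setminus\{t\}}\!\!A_u\Big).$$

Apply (6.4) to the second term, conditionally on the stages before $j$. Apply it to the $i$th term of the sum, conditionally on $A_t$ and the stages before $i$. Outside an event of probability $k(J+1)e^{-\ell^3}$, these terms have absolute values at most $\nu\sqrt{2\tau}$ and $\nu\sqrt\tau$ respectively, for all $t$ and $i$. Altogether, with probability at least $7/8$,

$$\max_tf_t(Z_J)\le-a(1-2/L)+6J\nu\sqrt\tau<-(1+1/L)\varepsilon,$$

and hence $\min_{\Omega_n}f<-\varepsilon$.

*Step 3: the values seen by a method.* Fix the random seed of the method, and extend its rule arbitrarily to inconsistent histories. Put $b':=b-\lfloor b/\ell\rfloor$, and divide the first $Jb'$ queries into $J$ rounds of length $b'$.

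Consider an auxiliary run in which the queries of round $j$ are answered using only the pieces from stages $1,\dots,j$. We claim that, with probability at least $7/8$, every query $Y$ of every round $j$ satisfies:

(i) $|\langle A_u,Y\rangle|\le\nu\|Y\|_2$ for all $u>jb$;

(ii) $\langle A_t,Y\rangle\le\nu\|Y\|_2$ for some $t\in I_j$.

A query of round $j$ depends only on the first $j$ stages. Conditioning on the stages preceding that of $A_u$ and using (6.4), we see that (i) fails somewhere with probability at most $k^2e^{-\ell^3}$.

For (ii), condition on the stages before $j$, which fixes all earlier rounds. An answer is determined by the query, the index $t$ of the selected piece, and $A_t$. Fix a list of fewer than $b'$ indices from $\{1,\dots,jb\}$. Feed the method the answers of these pieces in order, whether or not they are active. Its next query depends only on the listed matrices.

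At least $b-b'+1>b/\ell$ matrices of stage $j$ are not listed. They are independent of each other and of this query. By (6.4), the query violates (ii) with probability at most $e^{-b\ell^2}$. There are at most $(2k)^b$ lists, and each query of round $j$ in the auxiliary run arises from one of them. Thus (ii) fails somewhere with probability at most $J(2ke^{-\ell^2})^b$. In view of (6.3), the claim follows.

Under (i) and (ii), some piece of stage $j$ has value at least

$$\nu\big(2(J-j)+1\big)\|Y\|_2\ge0$$

at $Y$, while no later piece exceeds this number. Ties are resolved in favor of the first piece. By induction on the queries, the auxiliary run therefore coincides with the true run, and $f\ge0$ at all its queries.

Regard the output as one more query, and average over the seed. A method with fewer than $Jb'$ calls then fails with probability at least $3/4$ on the random objective, and hence on some fixed objective. Since $Jb'\ge(1-1/\ell)k$, the bound follows from (6.2). The last assertion follows from this bound and Theorem 4.1. $\square$

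## 7. Concluding remarks and further applications

For deterministic methods on the spectrahedron, with $\varepsilon\to0$ and $n\varepsilon\to\infty$, the constant $2$ of the entropic estimate is correct, while $\ln n$ must be replaced by $\ln(n\varepsilon)$. In this regime (1.1) is asymptotically exact precisely when $\varepsilon=n^{-o(1)}$. Several questions remain open.

- Theorem 6.1 does not determine the randomized complexity when $n\varepsilon$ is bounded by a power of $\ln n$. We do not know whether randomization helps in that range.
- For $\varepsilon\le L^{-1/2}$, Theorems 4.1 and 5.1 give $\varepsilon^2N/2=L+O(\sqrt L)$. The true size of the remainder is unknown.
- Each step of APA integrates a nonlinear projection against a log-concave density. It would be useful to attain (1.2) with a cost per step comparable to that of entropic descent.
- Theorem 3.1 holds for any norm and any compact convex set. Block diagonal spectrahedra are natural next cases, since both the number and the size of the blocks should affect the logarithm.
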